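# Removing One Sink Simplifies Causal Identifiability for Count Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Song, Park and Park (2026) proved that two curvature scores recover a nonlinear semiparametric generalized linear model (GLM) DAG from count, continuous or mixed data. The conditional curvature score (CCS) finds the sinks, and the off-diagonal curvature score (OCS) finds the parents. We give a shorter proof of this theorem at full strength. It removes an arbitrary sink and reads both claims off one identity for the log-density. Only one factor of the model is ever expanded, and no variable is conditioned on its descendants. The same argument gives an explicit lower bound on the CCS of a nonsink, needs no moment assumptions on the curvatures, and identifies the graph even among models with affine edges.

## 1 Introduction

Counts from sequencing experiments or ecological surveys seldom come with a known distributional family. It is therefore useful to know when a causal graph can be recovered without naming one. Song, Park and Park (2026), abbreviated SPP below, give such a result for directed acyclic graphs (DAGs) in which each conditional is an exponential tilt of an unknown base function. Their main theorem (Theorem 8) characterizes sinks by the CCS and parents by the OCS. It yields identifiability (their Corollary 9) and underlies their DISCO algorithm.

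The difficulty is to show that a node with children has positive CCS. Its curvature contains one term for each child, and these terms might cancel. SPP expand the sum, select a child that is not a parent of any other child, and condition on every variable except that one. The conditioning set can include descendants of the chosen child. The resulting law is then not a factor of the model, so its nondegeneracy and second moment need their own arguments. Parent recovery is proved by a separate calculation.

We avoid the sum by removing one sink, chosen without regard to the node under study. If that node is not a parent of the sink, its curvature does not change. If it is a parent, or is the sink itself, the two-variable calculation already settles the matter.

This note contributes the following.

- **One identity for both scores.** The sink and parent characterizations follow from a single formula for the log-density and a three-case induction.
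- **Stronger conclusions from the same proof.** The CCS of a nonsink is bounded below by the strength of its weakest outgoing edge. A nonlinear model is also identifiable among all semiparametric GLM DAGs, including those that are not nonlinear.

## 2 Background

### 2.1 Related Work

**Score-matching-based causal discovery.** Rolland et al. (2022) characterize the sinks of nonlinear Gaussian additive noise models by constant curvature. Their proof selects a last child, the device that SPP also use. Montagna et al. (2023) recover parents from mean absolute mixed derivatives. Our calculation for parents is essentially theirs and SPP's. For the Gaussian model, Zhu et al. (2023, Lemma 1) state a lower bound on the unconditional variance of a nonsink's curvature. Our bound is its analogue for the CCS.

**Sink removal.** Splitting off the factor of a sink is standard. Sanchez et al. (2023) use it to update an estimated score, and they observe that the entries of nonparents stay fixed. Chen and Yi (2024) use the same invariance to detect parents in temporal data. We use it as the inductive step of a proof and combine it with the bivariate calculation in Section 5.1 of SPP.

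**Count-DAG identifiability.** Other guarantees rest on a known quadratic variance function (Park and Raskutti, 2018), a specified parametric family (Bodik and Chavez-Demoulin, 2025), or Poisson thinning (Gao et al., 2026). For the semiparametric theorem considered here, SPP's is the only earlier proof we know. Our proofs invoke no result from any of these papers.

### 2.2 Notation

Let $G$ be a DAG on a finite set $V$, with parent sets $\mathrm{Pa}(j)$, child sets $\mathrm{Ch}(j)$ and induced subgraphs $G_R$. A *source* has no parents and a *sink* has no children. A set $R$ is *ancestral* if it is reached from $V$ by deleting sinks one at a time. Given a causal order, $\mathrm{Pred}(i)$ is the set of nodes before $i$, and $R_i=\mathrm{Pred}(i)\cup\{i\}$. Deleting nodes in reverse order shows that $R_i$ is ancestral and that $i$ is a sink of $G_{R_i}$.

Each coordinate of $X\sim P$ is of one of two types. A *continuous* coordinate ranges over an interval with Lebesgue measure; we discard its endpoints, which are null. A *count* coordinate ranges over at least three consecutive integers with counting measure. We write $p_R$ for the density of $X_R$, with $p_\emptyset=1$. The operator $\mathcal D_j$ is $\partial/\partial x_j$ for a continuous coordinate and $f\mapsto f(\cdot+e_j)-f$ for a count coordinate.

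A difference is *admissible* where all its shifted arguments stay in the support. We write $\mathbb E_j$ and $\mathbb E_{ij}$ for expectation conditional on the admissibility of $\mathcal D_j^2$ and of $\mathcal D_i\mathcal D_j$, respectively. The first event is determined by $X_j$, and the second restricts $X_i$ and $X_j$ separately. Neither depends on $R$.

## 3 Curvature Scores

The curvatures of a marginal are $H_{j,R}=\mathcal D_j^2\log p_R$ and $H_{ij,R}=\mathcal D_i\mathcal D_j\log p_R$.

**Definition 1 (CCS and OCS).** For $j\in R$, the CCS is
$$
S_j(R)=\inf_h\ \mathbb E_j\big[\{H_{j,R}(X_R)-h(X_j)\}^2\big],
$$
where $h$ ranges over measurable real functions. For $j\in\mathrm{Pred}(i)$, the OCS is
$$
\mathrm{OCS}_{j\to i}=\mathbb E_{ij}\,\big|H_{ij,R_i}(X_{R_i})\big|.
$$
Both scores take values in $[0,\infty]$.

SPP assume $H_{j,R}\in L^2$ and define the CCS as $\mathbb E_j[\operatorname{Var}(H_{j,R}\mid X_j)]$. The conditional mean minimizes squared error, so the two definitions agree whenever theirs applies.

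## 4 Semiparametric GLM DAGs

The model class is that of SPP, who build on the semiparametric GLM of Rathouz and Gao (2009).

**Definition 2 (Semiparametric GLM DAG).** $P$ is a *semiparametric GLM DAG* on $G$ if its density is $\prod_{c\in V}p_c$, where
$$
p_c(x_c\mid x_{\mathrm{Pa}(c)})=b_c(x_c)\exp\{x_c\eta_c-A_c(\eta_c)\}.
$$
Here $\eta_c$ is a function of $x_{\mathrm{Pa}(c)}$, and $e^{A_c(t)}$ is the integral or sum of $b_c(u)e^{ut}$ over the support. Each $\eta_c$ must vary with each parent, that is, $\mathcal D_j\eta_c\not\equiv0$ for every edge $j\to c$. The model is *nonlinear* if $\mathcal D_j^2\eta_c\not\equiv0$ for every edge $j\to c$.

Sources may have any density and need no separate treatment: take $b_c=p_c$ and $\eta_c=0$.

**Regularity conditions.** The following conditions hold throughout. All are among those in Appendix B of SPP.

- Each $b_c$ is finite and positive, and each $\eta_c$ is finite.
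- The functions $\log b_c$ and $\eta_c$ are $C^2$ in their continuous arguments.
- For a non-source $c$, the values of $\eta_c$ lie in the interior of $\{t:A_c(t)<\infty\}$.

We use two elementary consequences.

**(V)** For a non-source $c$, differentiation under the integral shows that $A_c$ is smooth on that interior and that $p_c$ has variance $A_c''(\eta_c)$. This variance is positive because $p_c$ is not a point mass.

**(P)** Suppose a function on an admissible domain is continuous in the continuous coordinates and is not identically zero. Then it is nonzero with positive probability. Indeed, it is nonzero on a small box with the count coordinates fixed, and the density is positive there.

## 5 Curvature Characterization and DAG Identifiability

### 5.1 The Bivariate Calculation

For a single edge $X\to Y$, the log-density has the form $a(x)+\log b(y)+y\eta(x)$. As SPP observe, its curvature in $y$ depends only on $y$, while its curvature in $x$ is affine in $y$ with slope $\mathcal D^2\eta$. Its mixed curvature is $\mathcal D\eta$. This suggests measuring the strength of an edge $j\to c$ by
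$$
\gamma_{j\to c}=\mathbb E_j\big[(\mathcal D_j^2\eta_c)^2\,A_c''(\eta_c)\big].
$$
By (V) and (P), every edge of a nonlinear model has $\gamma_{j\to c}>0$.

Nothing in this calculation requires $x$ to be a scalar. It applies equally when $Y$ is a sink and $X$ collects all the other variables.

### 5.2 Multivariate Identifiability

**Theorem 3 (DAG recovery by the CCS and OCS).** *Let $P$ be a semiparametric GLM DAG on $G$.*

*(i) Let $R$ be ancestral and $j\in R$. If $j$ is a sink of $G_R$, then $S_j(R)=0$. Otherwise,*
$$
S_j(R)\ \ge\ \min_{c\in\mathrm{Ch}(j)\cap R}\gamma_{j\to c}.\tag{1}
$$
*In particular, if the model is nonlinear, then $S_j(R)=0$ if and only if $j$ is a sink of $G_R$.*

*(ii) For any causal order and any $j\in\mathrm{Pred}(i)$, we have $\mathrm{OCS}_{j\to i}>0$ if and only if $j\in\mathrm{Pa}(i)$.*

This is Theorem 8 of SPP, with the bound (1) added and the moment assumptions removed. In a nonlinear model, the smallest edge strength therefore separates sinks from nonsinks on all ancestral sets at once. The complete proof is in Appendix A.1.

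**Corollary 4 (DAG identifiability).** *Let $P$ be a nonlinear semiparametric GLM DAG on $G$. If $P$ is also a semiparametric GLM DAG on $\widetilde G$, nonlinear or not, then $\widetilde G=G$.*

Corollary 9 of SPP is the case in which both models are nonlinear. For two nodes, Corollary 4 also gives the sufficiency half of their bivariate identifiability result (Theorem 6).

### 5.3 Comparison with the Earlier Proof

| Task | SPP (Appendices B.2, C.3 and C.4) | This proof |
|---|---|---|
| Expand the curvature | Sum the contributions of all children | Split off one factor |
| Exclude cancellation | Select a sink of the subgraph of children and trace its variable through the sum | Remove any sink, whose variable occurs in one factor |
| Show that the CCS is positive | Prove nondegeneracy and a finite second moment for the child given all other variables, then apply total variance | Use the variance of $p_c$ |
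| Recover parents | Derive a second formula from the local Markov property, with a separate case for sources | Reuse the same identity |
| Deduce identifiability without moments | Prove an additional almost-sure version of each criterion | Apply the theorem as stated |

When unrolled, the induction stops at a child that comes last in some causal order, so acyclicity plays the same role as in Rolland et al. (2022). The saving is that this child has by then become a sink. Its law given all remaining variables is therefore the model factor $p_c$.

## 6 Conclusion

Recovery of a semiparametric GLM DAG by curvature scores reduces to the two-variable calculation, applied to a sink and the vector of remaining variables. This proves SPP's main theorem with an explicit margin and extends their identifiability result to a larger class of competing models. The argument concerns population scores and does not address their estimation.

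## Appendix A. Proofs for Section 5

### A.1 Proof of Theorem 3

Let $R$ be a nonempty ancestral set, let $c$ be any sink of $G_R$, and put $R'=R\setminus\{c\}$. The variable of a sink occurs only in its own factor, which integrates to one. Each sink deletion therefore drops one factor from the density. Hence $p_R=p_{R'}\,p_c$, that is,
$$
\log p_R=\big[\log p_{R'}-A_c(\eta_c)\big]+\log b_c(x_c)+x_c\,\eta_c,\tag{2}
$$
where the bracket and $\eta_c$ depend only on $x_{R'}$.

*(I) Sink characterization.* We induct on $|R|$, the empty set being vacuous. There are three cases for $j\in R$.

1. **$j=c$.** By (2), $H_{c,R}=\mathcal D_c^2\log b_c$ is a function of $x_c$ alone. So $S_c(R)=0$.

2. **$j\ne c$ and $j\notin\mathrm{Pa}(c)$.** The factor $p_c$ does not involve $x_j$, so $H_{j,R}=H_{j,R'}$ and $S_j(R)=S_j(R')$. Node $j$ has the same children in $R$ as in $R'$, so the induction hypothesis gives the claim.

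3. **$j\in\mathrm{Pa}(c)$.** By (2), for every $h$,
$$
H_{j,R}-h(X_j)=X_c\,\mathcal D_j^2\eta_c+(\text{a function of }X_{R'}).
$$
Condition on $X_{R'}$, which also determines admissibility. Then $X_c$ has density $p_c$, so by (V) the right side has variance $(\mathcal D_j^2\eta_c)^2A_c''(\eta_c)$. A mean square is at least the variance. Averaging over $X_{R'}$ and taking the infimum over $h$ gives $S_j(R)\ge\gamma_{j\to c}$, which implies (1).

In a nonlinear model, the minimum in (1) is positive by (V) and (P). This gives the stated equivalence.

*(II) Parent recovery.* Take $R=R_i$ and $c=i$ in (2). Applying $\mathcal D_j$ removes $\log b_i$, and applying $\mathcal D_i$ then removes the bracket. What remains is $H_{ij,R_i}=\mathcal D_j\eta_i$. This function vanishes identically exactly when $j\notin\mathrm{Pa}(i)$, so (P) gives the claim. ∎

### A.2 Proof of Corollary 4

The law $P$ has only one density that is continuous in the continuous coordinates, so both representations give the same scores on $V$. Let $c$ be a sink of $\widetilde G$. Theorem 3(i) for $\widetilde G$ gives $S_c(V)=0$, and Theorem 3(i) for the nonlinear model then shows that $c$ is a sink of $G$.

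Each graph thus has a causal order ending in $c$, for which $R_c=V$. By Theorem 3(ii), $c$ has the same parents in both. Integrating out $X_c$ leaves the other factors of both representations unchanged, and induction on $|V|$ completes the proof. ∎

## Appendix B. Additional Results on the Lower Bound

These examples are not used in the proofs above.

**The bound is attained.** Let $f(t)=t+t^3$ and consider the nonlinear chain
$$
X_1\sim\mathcal N(0,1),\qquad X_2\mid x_1\sim\mathcal N(x_1^2/2,\,1),\qquad X_3\mid x_2\sim\mathcal N(f(x_2),\,\tau^2).
$$
Here $H_{1,V}=x_2-1-\tfrac32x_1^2$, so $S_1(V)=1=\gamma_{1\to2}$ for every $\tau>0$.

Conditioning on all other variables, as in SPP's proof, gives the lower bound $\mathbb E\operatorname{Var}(X_2\mid X_1,X_3)$. Since $f^{-1}$ is 1-Lipschitz, that quantity is at most $\mathbb E[\{X_2-f^{-1}(X_3)\}^2]\le\tau^2$. It can therefore be arbitrarily small while (1) remains exact.

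**The minimum cannot be replaced by a maximum.** Let
$$
X_1\sim\mathcal N(0,1),\qquad X_2\mid x_1\sim\mathrm{Binomial}\big(2,\operatorname{sigmoid}(x_1^2/2)\big),\qquad X_3\mid x_1,x_2\sim\mathcal N(x_1\sqrt{x_2},\,1).
$$
The term $x_2x_1^2/2$ in $\log p_2$ cancels the term $-x_1^2x_2/2$ in $\log p_3$. The only other term coupling $x_1$ to another variable is $x_1x_3\sqrt{x_2}$, which is affine in $x_1$. Hence $S_1(V)=0=\gamma_{1\to3}$, although $\gamma_{1\to2}>0$. Contributions from different children can thus cancel when one of the edges is affine.
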